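# Constant-Depth BiLipNets with Polynomial Certified Distortion for Smooth Targets in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A BiLipNet composes strongly monotone layers with orthogonal layers and certifies its distortion by multiplying the bounds of the layers. This paper bounds both the number of layers and the loss in this certificate. Let $n\ge4$, and let $f$ be a bi-Lipschitz embedding of the $n$-dimensional ball of radius 2 into $\mathbb R^n$, with distortion $\tau$ and a Jacobian of normalized Lipschitz constant $\kappa$. We prove that on the unit ball $f$ is exactly an orthogonal map composed with $K$ strongly monotone Lipschitz maps, whose distortions have product at most $(n\tau(1+\kappa))^C$. Both $K$ and $C$ are absolute constants, and no coordinates are added. Consequently, ReLU BiLipNets with $K$ monotone layers of unrestricted size approximate $f$ to every accuracy with a polynomial certificate. The map $f$ is also a composition of logarithmically many invertible residual maps, up to a similarity. In the plane these statements fail. Dimension three is left open.

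## 1. Introduction

Invertible networks are useful only when both the model and its inverse are well conditioned (Behrmann et al., 2021). The BiLipNet of Wang, Dvijotham and Manchester (2024) guarantees this by construction. Each nonlinear layer is certified to be $\mu_k$-strongly monotone and $\nu_k$-Lipschitz, so the network has *certified distortion* $\prod_k\nu_k/\mu_k$. This number is the regularizer used in training, and it controls the cost of inversion.

Tight bounds for each layer do not make their product tight. A well-conditioned target might be reachable only through many layers whose stretches nearly cancel, and the certificate would count every stretch. The usual universality argument has this defect. It cuts a path from a linear map to the target into small steps. If $\kappa$ measures the variation of the target's Jacobian, this uses about $\kappa$ layers and gives a certificate that is exponential in $\kappa$ (Remark 3.2).

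We show that in dimension at least four, a fixed number of layers and a polynomial certificate suffice simultaneously. In the plane, neither is possible.

### 1.1 Contributions

The positive results concern bi-Lipschitz targets with Lipschitz Jacobian, on a ball in $\mathbb R^n$ with $n\ge4$.

- We factor every such target exactly into an absolute number of strongly monotone maps. Their distortions are polynomial in $n$, $\tau$ and $\kappa$, with an absolute exponent (Theorem 3.1).
- We approximate the target by ReLU BiLipNets of that depth, with a polynomial certificate that does not depend on the accuracy (Theorem 3.4). A statement for PLNets follows (Corollary 5.1).
- We deduce that logarithmically many invertible residual maps suffice (Corollary 3.5).
- We show that smooth planar targets can need arbitrarily many layers, and a superpolynomial certificate at every depth (Theorem 4.1).

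The constants in the proof are very large. We do not bound the number of neurons inside a layer.

### 1.2 Related work

**Universality of invertible networks.** Teshima et al. (2020a,b) approximate diffeomorphisms by decomposing them into maps near the identity. The second paper asks how the required depth depends on quantities such as the bi-Lipschitz constant. Zhang et al. (2020) use twice the dimension and a depth of the order of the Lipschitz constant. Koehler et al. (2021) study depth and conditioning for coupling flows. Goujon (2026) and Murari et al. (2026) prove universality for networks with a certified upper Lipschitz bound. We use Goujon's theorem to approximate single layers. To our knowledge, no polynomial bound on the layerwise certificate was known for general smooth targets without extra coordinates, even at unrestricted depth.

**Factorization of maps.** Every real matrix of positive determinant is a product of five positive definite matrices (Ballantine, 1968). Abdelgalil and Georgiou (2026) factor isotopically trivial diffeomorphisms of closed manifolds into finitely many optimal transport maps, with a uniform count near the identity. Our factors are monotone but need not be gradients. Fletcher and Markovic (2012) factor diffeomorphisms of spheres into maps of small distortion, without a quantitative count. David et al. (2024) give a count for nonsmooth maps outside a set of small measure. Our planar obstruction adapts the rotation estimates of John (1961), Freedman and He (1988), and Gutlyanskii and Martio (2001).

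**Sources of the method.** The staircase covers descend from Kolmogorov (1957). Displacing a support is a standard device for diffeomorphism groups (Burago et al., 2008), and the reduction to compact support follows Palais (1960). Vaserstein (1988), using Calder and Siegel (1980), proved bounded factorization of null-homotopic matrix fields with a count depending on the dimension. We need an absolute count and polynomial derivative bounds. We obtain them with a quantitative version of the spectral sections of Melrose and Piazza (1997). Lemma C.5 is modelled on Suslin's (1977) splitting of transvections, and our use of random projections is close to Baraniuk and Wakin (2009).

## 2. Preliminaries

Norms are Euclidean or operator norms, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin.

**Definition 2.1.** A map $\mathcal F$ is **$\mu$-strongly monotone** if $\langle \mathcal F(x)-\mathcal F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'$, where $\mu>0$. It is **$(\mu,\nu)$-Lipschitz** if
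$$\mu\|x-x'\|\le\|\mathcal F(x)-\mathcal F(x')\|\le\nu\|x-x'\|.$$
In that case $\tau=\nu/\mu$ is a **distortion bound**.

A strongly monotone Lipschitz map of $\mathbb R^n$ is a bijection. Its inverse is $\mu/\nu^2$-strongly monotone and $1/\mu$-Lipschitz.

**Definition 2.2** (Wang et al., 2024). Let $\sigma$ be the ReLU. A **feed-through layer with certified bounds $(\mu,\nu)$** is a map
$$z=\sigma(Wz+Ux+b),\qquad \mathcal F(x)=\mu x+Yz+b_y .$$
Here $W$ has nonzero blocks only directly below the block diagonal, and some positive diagonal $\Lambda$ satisfies
$$Y=U^\top\Lambda,\qquad 2\Lambda-\Lambda W-W^\top\Lambda\succeq\tfrac2\gamma Y^\top Y,\qquad\gamma=\nu-\mu. \tag{1}$$
A **BiLipNet of depth $K$** alternates $K$ such layers with orthogonal affine maps. Its certified bounds are $(\prod_k\mu_k,\prod_k\nu_k)$.

Wang et al. show that (1) makes the layer $\mu$-strongly monotone and $\nu$-Lipschitz.

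**Definition 2.3.** A **target** is a $(\mu,\nu)$-Lipschitz $C^1$ map $f:\mathbb B_2\subset\mathbb R^n\to\mathbb R^n$ such that
$$\|Df(x)-Df(x')\|\le\kappa\mu\|x-x'\|.$$
Its **complexity** is $P=n\tau(1+\kappa)$, where $\tau=\nu/\mu$.

## 3. Monotone Factorization and bi-Lipschitz Networks

We first state the factorization and describe its construction. We then apply it to networks. All proofs are in the appendices.

### 3.1 Exact factorization

**Theorem 3.1.** *There are absolute constants $K$ and $C$ with the following property. Let $n\ge4$ and let $f$ be a target of complexity $P$. Then*
$$f=f(0)+\mu\,O\,\mathcal F_K\circ\cdots\circ\mathcal F_1\quad\text{on }\mathbb B_1, \tag{2}$$
*where $O$ is an orthogonal matrix, and each $\mathcal F_k:\mathbb R^n\to\mathbb R^n$ is $P^{-C}$-strongly monotone and $P^C$-Lipschitz.*

**Remark 3.2.** For comparison, put $f_t(x)=(f(tx)-f(0))/t$, so that $f_0$ is linear. On $f_t(\mathbb B_1)$, the map $f_{t'}\circ f_t^{-1}-\mathrm{id}$ is $\kappa|t'-t|$-Lipschitz. Kirszbraun's extension theorem then gives $\lceil2\kappa\rceil$ nonlinear factors and the certificate $\tau\,3^{\lceil2\kappa\rceil}$.

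### 3.2 Construction of the factors

Informally, call a map *short* if it has a factorization like (2). It is enough to treat a compactly supported diffeomorphism $h$. The construction has four steps.

1. **Thin sets.** Near a plane of dimension at most $n/25$, two shears reproduce the values of $h$. A bounded product of matrix fields then corrects the normal derivative. So $h$ is short on a thin neighbourhood of the plane.
2. **Squeezing.** A cube is covered by a bounded number of unions of vertical segments. Each can be moved into a thin neighbourhood of a low-dimensional graph by a short map $\phi$ of tiny displacement.
3. **Undoing the squeeze.** The conjugate $h\phi h^{-1}$ is also short. Hence $h=(h\phi h^{-1})^{-1}\circ h\circ\phi$ is short on each set of the cover.
4. **Assembly.** A vertical motion that displaces the support of $h$ splits into pieces supported in those sets. Its commutator with $h$ recovers $h$.

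Each general-position choice must survive $P^{O(n)}$ tests. Each test fails only near a set whose codimension is proportional to $n$. This balance keeps the exponent independent of the dimension. In bounded dimension, lines take the place of the planes and graphs.

### 3.3 Bi-Lipschitz networks

**Proposition 3.3.** *Let $\mathcal F:\mathbb R^n\to\mathbb R^n$ be $\mu$-strongly monotone and $\nu$-Lipschitz, and put $\tau=\nu/\mu$. On every compact set, $\mathcal F$ is a uniform limit of feed-through layers with certified bounds $(\mu/2,\ \mu/2+64\mu\tau^4)$.*

**Theorem 3.4.** *There are absolute constants $K$ and $C$ with the following property. Let $n\ge4$, let $f$ be a target of complexity $P$, and let $\varepsilon>0$. Then some BiLipNet $\mathcal G$ on $\mathbb R^n$ of depth $K$ satisfies $\sup_{\mathbb B_1}\|\mathcal G-f\|\le\varepsilon$ and has certified bounds in $[P^{-C}\mu,\,P^C\mu]$.*

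Only the size of the feed-through layers grows as $\varepsilon\to0$.

### 3.4 Residual networks

Invertible residual networks (Behrmann et al., 2019) compose maps $\mathrm{id}+\mathcal H$ with contractive $\mathcal H$.

**Corollary 3.5.** *Let $n\ge4$, let $f$ be a target of complexity $P$, and let $0<\eta\le1/2$. The composition in (2) can be written as a composition of at most $C\eta^{-1}\log P$ maps $\mathrm{id}+\mathcal H_j$, where each $\mathcal H_j$ is $\eta$-Lipschitz and $C$ is absolute.*

Each such map has distortion at most $e^{3\eta}$. If $\tau_*\ge2$ is the least distortion bound of $f$ on $\mathbb B_1$, then at least $(3\eta)^{-1}\log\tau_*$ maps are needed. The corollary is therefore optimal up to a constant factor whenever $P$ is polynomial in $\tau_*$.

## 4. The Planar Case

Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth $\vartheta$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For an integer $N\ge1$, put
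$$f_N(x)=e^{2\pi iN\vartheta(|x|)}x .$$
The Jacobians of $f_N$ and $f_N^{-1}$ are $O(N)$, and the second derivative is $O(N^2)$. So $f_N$ is a target of complexity $O(N^5)$.

**Theorem 4.1.** *Let $\mathcal G$ be a composition of orthogonal affine maps and $K$ maps of $\mathbb R^2$ that are $\mu_k$-strongly monotone and $\nu_k$-Lipschitz. If $\|\mathcal G-f_N\|\le1/8$ on $\mathbb B_1$, then*
$$K\ge2N\qquad\text{and}\qquad\prod_k\nu_k/\mu_k\ge e^{c\sqrt N},$$
*where $c>0$ is absolute.*

**Remark 4.2.** We do not know whether Theorem 3.1 holds for $n=3$. A target in dimension two or three can be extended to $(x,s)\mapsto(f(x),\mu s)$ in dimension four, where the theorem applies.

## 5. Polyak-Łojasiewicz Networks

A PLNet is a function $\frac12\|\mathcal G\|^2+c$, where $\mathcal G$ is a BiLipNet. Its certified Polyak-Łojasiewicz (PL) constant is the square of the lower certified bound of $\mathcal G$ (Wang et al., 2024).

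**Corollary 5.1.** *Let $n\ge4$ and let $f$ be a target of complexity $P$. On $\mathbb B_1$, the loss $\frac12\|f\|^2+c$ is a uniform limit of PLNets of depth $K$ whose certified PL constants are at least $P^{-C}\mu^2$. Here $K$ and $C$ are absolute. If $f$ vanishes at $x^\star\in\mathbb B_1$, the global minimizers of these PLNets converge to $x^\star$.*

## 6. Conclusion

For targets with Lipschitz Jacobian in dimension at least four, layerwise certification loses only a polynomial factor, and a fixed number of monotone layers attains this bound. The planar obstruction does not persist in these dimensions. Dimension three, the best values of $K$ and $C$, and the number of neurons required remain to be determined.

## A. Polynomial Estimates

### A.1 Tame maps

Fix $P\ge n\ge4$. Constants $C,C_j$ and the constants in $O(1)$ never depend on $n$ or $P$. In each lemma, the constants in the conclusion depend only on those in the hypotheses. The proof of Theorem 3.1 starts from absolute constants and uses the lemmas a bounded number of times. All matrix dimensions are at most $P^C$.

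A number is **moderate** if it lies in $[P^{-C},P^C]$. A *small moderate* number is $P^{-C}$, with $C$ large in terms of the constants already fixed. A *moderate ball* or *cube* is centred at $0$ and has moderate radius. We write $A^\delta$ for the closed $\delta$-neighbourhood of $A$, and call it a *moderate neighbourhood* when $\delta$ is moderate.

A smooth map $g$ is **tame** if $\|g(x)\|\le P^{C_0}(1+\|x\|)$ and $\|D^jg\|\le P^{C_j}$ for all $j\ge1$. A *tame diffeomorphism* is a diffeomorphism of the whole space that is tame and has a tame inverse. We use three standard facts.

- Tameness is preserved by composition and differentiation, and by products on moderate balls. It is preserved by taking inverse or implicit functions when the relevant derivative has an inverse of norm at most $P^C$. This is the chain rule.
- For every set $A$ and moderate $\delta$, there is a tame cutoff with values in $[0,1]$, equal to $1$ on $A$ and supported in $A^\delta$. A map with values and Lipschitz constant at most $P^C$, defined on any set, is within $\delta$ of a tame map. For both statements, convolve with a product of one-dimensional bumps of small moderate width, after a Lipschitz extension in the second case.
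- The solution on $[0,1]$ of a linear ODE with tame skew-adjoint coefficient depends tamely on parameters. This follows from Duhamel's formula, because the propagator has norm one. By Fourier expansion, a tame scalar function of a tame Hermitian or unitary matrix field is tame on moderate balls.

A *radial contraction* is a map $w\mapsto(\eta+(1-\eta)\omega(\|w\|))w$. Here $\eta<1$ is moderate, and $\omega$ is tame and nondecreasing, equal to $0$ up to one moderate radius and to $1$ beyond a larger one. Its Jacobian is symmetric and at least $\eta I$.

### A.2 General position

Write $s_j(A)$ for the $j$-th largest singular value of $A$.

**Lemma A.1.** *Let $\mathcal A$ be a family of real or complex matrices with $s_a(A)\ge P^{-C}$. Suppose that for each $t\in(0,1)$ it has a $t$-net of size at most $(P^C/t)^k$. Let $G$ be a standard Gaussian matrix with $\ell$ columns, and put $d=|a-\ell|+1$. Then*
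$$\Pr\Big[\|G\|\le P^{C_0}\ \text{ and }\ \inf_{A\in\mathcal A}s_{\min(a,\ell)}(AG)<t\Big]\le P^{C(k+d)}\,t^{\,d-k}. \tag{3}$$
*In particular, if $d\ge3k/2$, then some $G$ of norm at most $P^{C_0}$ has $\inf_As_{\min(a,\ell)}(AG)\ge P^{-C}$.*

*Proof.* Fix $A$. Its singular value decomposition gives $s_{\min(a,\ell)}(AG)\ge s_a(A)\,s_{\min(a,\ell)}(G')$, where $G'$ is an $a\times\ell$ Gaussian matrix. By transposition we may assume $a\le\ell$ when estimating $G'$.

If $s_a(G')\le t$, some row is within $\sqrt a\,t$ of the span of the others. This distance is the length of a $d$-dimensional Gaussian vector. The probability is therefore at most $a(\sqrt a\,t)^d$. A union bound over a $tP^{-C_0}$-net gives (3).

For large $C_0$, Markov's inequality gives $\Pr[\|G\|>P^{C_0}]\le10^{-3}$. If $d\ge3k/2$, then $d-k\ge(k+d)/5$, so a small moderate $t$ makes (3) less than $1/2$. ∎

### A.3 Short maps

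A map is **short on $A$** if it agrees on $A$ with a composition of $O(1)$ tame, $P^{-C}$-strongly monotone maps of $\mathbb R^n$. It is **short** if it is short on every moderate ball.

Shortness is preserved by bounded numbers of compositions, by inversion on the corresponding image, and by conjugation with orthogonal matrices. A matrix with positive determinant and moderate singular values is short. Indeed, it is a positive definite matrix times the cube of a rotation whose angles are at most $\pi/3$.

**Lemma A.2.** *Let $F(x,y)=(F_1(x,y),y)$ be tame on a moderate ball $\mathbb B_{R+2}$, where $y$ may be absent. If the symmetric part of $\partial_xF_1$ is at least $P^{-C}I$, then $F$ is short on $\mathbb B_R$.*

*Proof.* For large moderate $\lambda$, the Jacobian of $\tilde F=(F_1,\lambda y)$ has symmetric part at least $P^{-C}I$, by a Schur complement. Take a cutoff $\chi$ equal to $1$ on $\mathbb B_{R+1}$ and supported inside $\mathbb B_{R+2}$. Take a smooth nondecreasing $\omega$ equal to $0$ on $[0,R]$ and to $1$ beyond $R+1$.

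The Jacobian of $p\mapsto\omega(\|p\|)p$ is at least $\omega(\|p\|)I$. So, for large moderate $\lambda'$, the map $\chi\tilde F+\lambda'\omega(\|p\|)p$ is $P^{-C}$-strongly monotone on $\mathbb R^n$. It equals $\tilde F$ on $\mathbb B_R$. A linear map undoes the scaling of $y$. ∎

In particular, a *shear* $(x,y)\mapsto(x+\pi(y),y)$ with tame $\pi$ is short.

## B. Factorization of Matrix Fields

A matrix field on a moderate ball is **narrow** if it is a product of $O(1)$ tame fields whose symmetric parts are at least $P^{-C}I$. We use three facts.

- **(N1)** Narrowness is preserved by bounded products, inverses and direct sums with an identity matrix. It is preserved by conjugation with a tame field $V$ with tame inverse, since $VAV^{-1}=(VAV^\top)(VV^\top)^{-1}$.
- **(N2)** If $\Xi$ is tame and real skew-symmetric with $\|\Xi\|\le\pi$, then $e^\Xi=(e^{\Xi/3})^3$ is narrow. This covers constant rotations. Tame fields within $1/2$ of $I$ are also narrow.
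- **(N3)** Let $X,Y$ be tame, with $Y^\top X=0$ and $X^\top X\succeq P^{-C}I$. Then $I+XY^\top$ is narrow. Indeed, if $\Pi$ is the orthogonal projector onto the range of $X$, conjugation by $\eta\Pi+I-\Pi$ gives $I+\eta XY^\top$.

**Lemma B.1.** *Let $m$ be even and $k\le m$. If $U$ is a tame $SO(m)$-valued field on a moderate ball in $\mathbb R^k$, then $U\oplus I_{5m}$ is narrow.*

*Proof.* By (N2), we may assume $U(0)=I$. Fix two smooth functions:

- an odd nondecreasing $g$ with $g=\pi$ on $[1,\infty)$;
- an even cutoff $\chi$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$.

Put $y=-e^{ig}$, so that $y-1$ is supported in $[-1,1]$. Define $U'$ by replacing each eigenvalue $e^{i\lambda}$ of $U$, with $|\lambda|\le\pi$, by $y(\lambda)$. The function $g(\lambda)-\lambda$ is smooth on the circle, odd, and bounded by $\pi$. Hence $U'=-Ue^\Xi$ with $\Xi$ as in (N2). Since $m$ is even, it suffices to show that $U'\oplus I_{5m}$ is narrow.

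*Step 1: a differential operator.* Let $u(x,t)=U(\vartheta(t)x)$, where $\vartheta$ increases from $0$ to $1$ on $[0,1]$ and is constant near the ends. Then $A=u^{-1}\partial_tu$ is tame, real skew-symmetric and periodic in $t$. On $L^2(\mathbb R/\mathbb Z;\mathbb C^m)$ consider the self-adjoint operator
$$H(x)=-i(\partial_t+A).$$
It has an orthonormal eigenbasis of functions $e^{i\lambda t}u^{-1}v$, where $Uv=e^{i\lambda}v$, with eigenvalues $\lambda\in\mathbb R$. So each half-open interval of length $2\pi$ contains exactly $m$ eigenvalues.

Define $\mathcal T(x):\mathbb C^m\to L^2$ on eigenvectors of $U$ by
$$\mathcal Tv=\chi(\lambda)e^{i\lambda t}u^{-1}v,\qquad|\lambda|\le\pi.$$
This is a real contraction. It is tame, being $u^{-1}$ times a smooth function of $U$ and $t$. From the eigenbasis,
$$\mathcal T^*(y(H)-I)\mathcal T=U'-I,\qquad(I-\mathcal T\mathcal T^*)(y(H)-I)=0. \tag{4}$$

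*Step 2: truncation.* Let $\Pi$ project onto the space $\mathcal E$ of trigonometric polynomials of degree at most $M$. Put $\tilde H=-i(\partial_t+\Pi A\Pi)$.

For each resolvent $\mathcal R=(H\pm i)^{-1}$ or $(\tilde H\pm i)^{-1}$ we have $\|\partial_t\mathcal R\|\le2+\|A\|$. Hence $\|(I-\Pi)\mathcal R\|\le(2+\|A\|)/M$, and the same holds for $\mathcal R(I-\Pi)$. Since $A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$, the resolvent identity gives
$$\|(H\pm i)^{-1}-(\tilde H\pm i)^{-1}\|\le2\|A\|(2+\|A\|)/M .$$
Polynomials in $(\lambda\pm i)^{-1}$ are dense in $C_0(\mathbb R)$. So, given a small absolute $\eta>0$, some moderate $M\ge3$ ensures
$$\|y(H)-y(\tilde H)\|\le\eta,\qquad\|\chi(H)-\chi(\tilde H)\|\le\eta\qquad\text{for all }x. \tag{5}$$

Since $\chi(H)$ has rank at most $m$, the operator $\tilde H$ has at most $m$ eigenvalues in $[-2,2]$. It preserves $\mathcal E$, which has dimension $m(2M+1)$, and complex conjugation reverses its sign. Therefore at least $mM$ eigenvalues of $\tilde H|_{\mathcal E}$ exceed $2$.

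*Step 3: removing most of the dimensions.* Take a smooth $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Apply Lemma A.1 to the matrices $\psi(\tilde H(x))|_{\mathcal E}$, with $a=mM$ and $\ell=m(M-2)$. Here $d=2m+1>2k$. We obtain a constant $G$ such that
$$\mathcal W(x)=\operatorname{range}\psi(\tilde H(x))G$$
has dimension $\ell$ and a tame orthogonal projector.

The operator $g(\tilde H)$ equals $\pi$ on $\mathcal W$ and $-\pi$ on $\overline{\mathcal W}$, so these spaces are orthogonal. Let $\mathcal V(x)$ be the orthogonal complement of their sum in $\mathcal E$. It has dimension $5m$ and a real tame projector $\Pi_{\mathcal V}$. It is invariant under $g(\tilde H)$ and contains the range of $y(\tilde H)-I$.

Transport a real orthonormal basis of $\mathcal V(0)$ along rays from the origin by $\dot\Gamma=[\dot\Pi_{\mathcal V},\Pi_{\mathcal V}]\Gamma$. The coefficient is skew, so this gives a tame real orthonormal frame $\Gamma(x)$ of $\mathcal V(x)$. Put $Z=\Gamma^*(y(\tilde H)-I)\Gamma$. Then
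$$\Gamma Z\Gamma^*=y(\tilde H)-I,\qquad I+Z=-\exp\big(\Gamma^*\,ig(\tilde H)\,\Gamma\big).$$
The exponent is real skew-symmetric with norm at most $\pi$, and $5m$ is even. So $I+Z$ is narrow by (N2).

*Step 4: comparison with $U'$.* Put $T=(1-\eta)\mathcal T^*\Gamma$ and $S=(I-T^\top T)^{1/2}$. The unitary dilation
$$O=\begin{bmatrix}T&(I-TT^\top)^{1/2}\\-S&T^\top\end{bmatrix}$$
is a tame orthogonal field. By (4) and (5),
$$TZT^\top=U'-I+O(\eta),\qquad S^2Z=O(\eta).$$
As $Z$ is normal with $\|Z\|\le2$, it follows that $\|ZS\|=\|SZ\|=O(\sqrt\eta)$. Thus
$$O\big((I+Z)\oplus I_m\big)O^\top=U'\oplus I_{5m}+O(\sqrt\eta),$$
with an absolute implied constant. For small $\eta$, (N1) and (N2) finish the proof. ∎

**Lemma B.2.** *Let $B$ be an $N\times N$ field on a moderate ball in $\mathbb R^k$, with $B$ and $B^{-1}$ tame and $\det B>0$. If $1\le k\le N/24$, or if $k=1$ and $N\ge3$, then $B$ is narrow.*

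*Proof.* Suppose first that $k\le r:=\lfloor N/24\rfloor$. We show how to reduce a field $B$ of size $N'\ge4r$ to one of size $N'-r$.

Let $E$ consist of the first $r$ columns of the identity. Apply Lemma A.1 to the projectors onto the orthogonal complements of the ranges of $B(x)E$ and of $E$. Take $a=N'-r$ and $\ell=r$, so that $d>2k$. This gives a constant $G$ for which $[BE\ \ G]$ and $[G\ \ E]$ have moderate singular values.

For any such pair $[X_1\ \ X_2]$, let $[Y_1\ \ Y_2]^\top$ be its pseudoinverse. The field
$$I+(X_2-X_1)(Y_1+Y_2)^\top$$
maps $X_1$ to $X_2$ and is narrow by (N3). Two such factors take $BE$ to $E$. A third clears the upper right block and leaves $I_r\oplus B'$.

After at most 48 reductions, the remaining field fits in a block of size $m=4r$. Its positive definite polar factor is narrow. Since $6m\le N$, Lemma B.1 handles its orthogonal polar factor.

It remains to treat $k=1$ and $3\le N<24$. By polar decomposition we may assume that $B$ is orthogonal. Lift it to the compact simply connected group $\mathrm{Spin}(N)$, and make the following finitely many choices, independently of $B$:

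- a finite $1/10$-net of $\mathrm{Spin}(N)$;
- a smooth path from $1$ to each net point;
- for any two net points at distance at most $3/10$, a smooth homotopy between their paths. It fixes the initial point, moves the endpoint along a shortest geodesic, and is stationary near its beginning and end.

Divide the interval into equal pieces of moderate length on which the lift moves by at most $1/10$. Approximate the lift by net points at the division points, and concatenate the corresponding homotopies. Projecting to $SO(N)$ gives a tame field $V(x,s)$ with
$$V(x,0)=I,\qquad\|V(x,1)-B(x)\|\le1/2,\qquad\|\partial_sV\|=O(1).$$
Cutting the $s$-interval into $O(1)$ pieces gives the factorization. ∎

## C. Compactly Supported Diffeomorphisms

Let $\mathcal D$ be the class of tame diffeomorphisms of $\mathbb R^n$ that equal the identity outside a moderate ball. This appendix proves that every $h\in\mathcal D$ is short.

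### C.1 Thin sets

**Lemma C.1.** *Write points as $(t,w)\in\mathbb R^k\times\mathbb R^{n-k}$, where $k=1$ or $1\le k\le n/25$. Let $h$ be an orientation-preserving tame diffeomorphism, and let $R$ be moderate. Then $h$ is short on $\{\|t\|\le R,\ \|w\|\le\delta\}$ for some moderate $\delta$.*

*Proof.* Put $\gamma(t)=h(t,0)$. Its difference quotients on $\mathbb B_{R+3}$ have the form $\int_0^1D\gamma(t+s\varrho\theta)\theta\,ds$ with $\|\theta\|=1$. They have moderate length, and depend on the $2k$ parameters $(t,\varrho,\theta)$ with Lipschitz constant at most $P^C$.

Apply Lemma A.1 to them, with $a=1$ and $\ell=d=n-k\ge3k$. After a rotation of the target space, $\gamma=(\gamma_1,\gamma_2)$, where $\gamma_2:\mathbb B_{R+3}\to\mathbb R^{n-k}$ is bi-Lipschitz with moderate bounds.

Let $w$ be within a small moderate distance $\delta_0$ of $\gamma_2(\mathbb B_{R+2})$. All minimizers of $\|w-\gamma_2(t)\|^2$ on $\mathbb B_{R+3}$ lie in one ball of radius $P^C\delta_0$. On that ball the function is strongly convex with a moderate constant. So the minimizer is unique and depends tamely on $w$. A cutoff gives a tame $\pi$ with $\pi(\gamma_2(t))=t$ on $\mathbb B_{R+2}$.

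Let $\Phi$ be the shear $w\mapsto w+\gamma_2(t)$ followed by the shear $t\mapsto t+\gamma_1(\pi(w))-\pi(w)$. Then $\psi=\Phi^{-1}h$ fixes $\mathbb B_{R+2}\times\{0\}$ pointwise, and there
$$D\psi(t,0)=\begin{bmatrix}I&a(t)\\0&B(t)\end{bmatrix},\qquad\det B>0 .$$
Extend $a$ and $B$ from $\mathbb B_{R+1}$ to $\mathbb R^k$ by composing with a tame map into $\mathbb B_{R+2}$ that fixes $\mathbb B_{R+1}$.

The map $L(t,w)=(t,B(t)w)$ is short by Lemmas B.2 and A.2. Let $\chi$ be a cutoff equal to $1$ on a moderate neighbourhood of $0$ and supported in a small moderate ball. Then $S(t,w)=(t+\chi(w)a(t)w,\,w)$ is a diffeomorphism, and it is short by Lemma A.2.

For $\|t\|\le R+1$ and $\|w\|\le1$, the remainder $\psi'=(LS)^{-1}\psi$ satisfies
$$\|\psi'-\mathrm{id}\|\le P^C\|w\|^2,\qquad\|D\psi'-I\|\le P^C\|w\|.$$
Cut off $\psi'-\mathrm{id}$ between $\|t\|=R$ and $R+1$, and between $\|w\|=\delta$ and $2\delta$. The result has Lipschitz constant at most $P^C\delta\le1/2$. Hence $\psi'$ is short on the stated set, and so is $h=\Phi LS\psi'$. ∎

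By composing $h$ with a shear, the lemma also applies near the graph of a tame map over $\mathbb R^k$.

### C.2 Assembly and squeezing

Write points as $(x,z)\in\mathbb R^{n-1}\times\mathbb R$. Given $h\in\mathcal D$, let $R$ be any moderate number with $\operatorname{supp}h\subset[-R,R]^n$. Put $Q=[-R,R]^{n-1}$ and $J=[-2R,5R]$.

**Lemma C.2.** *Suppose that $Q$ is covered by $O(1)$ sets $E_j$, and that $h$ is short on each $E_j^\delta\times J$ for some moderate $\delta$. Then $h$ is short on $[-R,R]^n$.*

*Proof.* Let $\zeta$ be a tame diffeomorphism of $\mathbb R$, supported in $J$, with $\zeta(z)=z+3R$ on $[-R,R]$. For tame $\lambda:\mathbb R^{n-1}\to[0,1]$, the map
$$S_\lambda(x,z)=\big(x,\ z+\lambda(x)(\zeta(z)-z)\big)$$
is a tame diffeomorphism, and it is short by Lemma A.2.

Take cutoffs $\chi_j$ equal to $1$ on $E_j$ and supported in $E_j^\delta$. Put $\lambda_j=1-\prod_{i\le j}(1-\chi_i)$, with $\lambda_0=0$. Then $g_j=S_{\lambda_j}S_{\lambda_{j-1}}^{-1}$ is supported in $E_j^\delta\times J$.

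On that set, $h$ agrees with a global composition $\Phi_j$ of $O(1)$ tame strongly monotone maps. A conjugate of $g_j$ depends only on the values of the conjugating bijection on $\operatorname{supp}g_j$. So $hg_jh^{-1}=\Phi_jg_j\Phi_j^{-1}$ everywhere, and this map is short.

Let $S$ be the last of the maps $S_{\lambda_j}$. It is the product of the $g_j$, so $hSh^{-1}$ is short. It also moves $[-R,R]^n$ off the support of $h$. Therefore $h=(hS^{-1}h^{-1})\circ S$ on this cube. ∎

An **$\varepsilon$-squeeze** is a tame diffeomorphism $\phi$ of $\mathbb R^m$ with three properties:

- $\|\phi-\mathrm{id}\|\le\varepsilon$;
- $\phi$ is short when it acts on $m$ of the $n$ coordinates;
- $\phi_t:=((1-t)\,\mathrm{id}+t\phi^{-1})^{-1}$ exists and is tame jointly in $t\in[0,1]$ and the point.

**Lemma C.3.** *Let $\varepsilon$ be moderate and let $p\ge2$ be an absolute integer. A moderate cube in $\mathbb R^m$ is covered by $p$ sets $E$, each of which has a moderate neighbourhood $E'$ with the following properties.*

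*(a) There is a set $X$, contained in a moderate ball and in the $\lfloor m/p\rfloor$-skeleton of the grid $(\varepsilon/\sqrt m)\mathbb Z^m$, such that for each moderate $\delta$ some $\varepsilon$-squeeze maps $E'$ into $X^\delta$.*

*(b) Let $p=400$ and $m\ge200$. There are orthonormal coordinates $(u,w)$ with $\dim u=\lfloor m/50\rfloor$, and a tame $\pi$, such that for each moderate $\delta$ some composition of two $\varepsilon$-squeezes maps $E'$ into $\{\|w-\pi(u)\|\le\delta\}$.*

*Proof.* (a) Use the grid spacing as the unit of length. Divide $\mathbb R/\mathbb Z$ into $p$ equal half-open arcs, starting at $0$. For each arc, let $E$ consist of the points of the cube with at most $m/p$ coordinates in that arc. These sets cover the cube. Let $E'$ be the $1/(5p)$-neighbourhood of $E$. Its points have at most $m/p$ coordinates in the middle half of the arc.

Choose a smooth nondecreasing $s$ with $s(0)=0$ and $s(t+1)=s(t)+1$ that is integer-valued outside this middle half. Apply $s$ to every coordinate and put $X=s(E')$. For small moderate $\eta$, take $\phi=(1-\eta)s+\eta\,\mathrm{id}$. Its Jacobian is diagonal with moderate positive entries, so it is the required squeeze.

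(b) The set $X$ lies in at most $P^{Cm}$ faces of the skeleton. So $X-X$ lies in at most $P^{Cm}$ linear subspaces, each of dimension at most $m/200+1$. Apply (3) to an orthonormal basis of each, with $k=0$ and $\ell=\lfloor m/50\rfloor$. Then $d\ge m/100$, and each failure probability is at most $(P^Ct)^{m/100}$.

A union bound gives an orthogonal projection $u$ that is bi-Lipschitz on $X$ with moderate bounds. Thus $w$ is a $P^C$-Lipschitz function of $u$ on $X$. Choose a tame $\pi$ with $\|w-\pi(u)\|\le\varepsilon/8$ on $X$. By (a), a first squeeze maps $E'$ into $\{\|w-\pi(u)\|\le\varepsilon/4\}$. Follow it by
$$(u,w)\mapsto\big(u,\ \pi(u)+\rho(w-\pi(u))\big),$$
where $\rho$ is a radial contraction supported in $\mathbb B_{\varepsilon/2}$ that maps $\mathbb B_{\varepsilon/4}$ into $\mathbb B_\delta$. This map and its inverse fix $u$, and their $w$-derivatives are positive definite with moderate eigenvalues. So it is an $\varepsilon$-squeeze. ∎

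We use these lemmas through the identity
$$h=(h\phi h^{-1})^{-1}\circ h\circ\phi . \tag{6}$$
If $\phi$ is short, $h$ is short on $\phi(A)$, and $h\phi h^{-1}$ is short on $h(A)$, then $h$ is short on $A$.

The order of the choices matters. We first choose $\varepsilon$ from $h$, then $X$ and $\pi$, then $\delta$ from Lemma C.1, and finally the squeezes.

### C.3 High dimension

In this subsection $n\ge10^5$.

**Lemma C.4.** *If $h\in\mathcal D$ and $h-\mathrm{id}$ takes values in a subspace of dimension at most $n/50$, then $h$ is short.*

*Proof.* In orthonormal coordinates, write $h(y,v)=(y,h_y(v))$ with $\dim v=\lfloor n/50\rfloor$. Let $z$ be the last coordinate of $v$. Apply Lemma C.3(b) in the variable $y$, and let $\phi$ be the composition of the two squeezes. Then
$$h\phi h^{-1}(y,v)=\big(\phi(y),\ h_{\phi(y)}h_y^{-1}(v)\big).$$
The $v$-derivative of the second component is within $P^C\varepsilon$ of $I$, where $C$ depends only on the constants of $h$. For small moderate $\varepsilon$, this map is $\phi$ composed with a map covered by Lemma A.2. So it is short.

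The product of the graph of $\pi$ with the $v$-space has dimension at most $n/25$. By Lemma C.1 and (6), $h$ is short on the product of $E'$ with a moderate cube in $v$. Lemma C.2 finishes the proof. ∎

The next lemma reduces the conjugate of a squeeze by a general $h$ to this special case.

**Lemma C.5.** *Let $h\in\mathcal D$, and let $\beta:\mathbb R^n\to\mathbb R^m$ be a block of components of $h^{-1}$. Let $V$ be a subspace of dimension at most $n/100$. Suppose that $s_m(D\beta|_V)\ge P^{-C}$ on a subset $Y$ of a moderate ball. Then there is a moderate $\varepsilon$ such that $h\phi h^{-1}$ is short on $Y$ for every $\varepsilon$-squeeze $\phi$ of that block. The choice of $\varepsilon$ does not depend on the derivatives of $\phi$.*

*Proof.* *Step 1: adjusting $\beta$ along $V$.* For small moderate $\delta$, the pseudoinverse of $D\beta|_V$ and a cutoff give a tame, compactly supported field $\Lambda(q):\mathbb R^m\to V$ with $D\beta\,\Lambda=I$ on $Y^{5\delta}$.

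Let $c(y,a)$ be the time-one flow of the vector field $\Lambda a$, starting from $y$. For $a$ in a small moderate ball this vector field is $1$-Lipschitz, so $c$ is tame. Moreover,
$$c(y,0)=y,\qquad c(y,a)-y\in V,\qquad\beta(c(y,a))=\beta(y)+a\quad(y\in Y^{4\delta}).$$

*Step 2: intermediate maps.* Take a cutoff $\chi$ equal to $1$ on $Y^{2\delta}$ and supported in $Y^{3\delta}$. Take coordinate projections $0=\Pi_0,\Pi_1,\dots,\Pi_{200}=I$ whose successive differences have rank at most $n/100$. For $e\in\mathbb R^m$ with $\|e\|\le\varepsilon$, put
$$\Theta(q,e)=h\big(h^{-1}(q)+e\big),\qquad y_j=q+\chi(q)\,\Pi_j\big(\Theta(q,e)-q\big),$$
where $e$ is added in the given block. For small moderate $\varepsilon$, the equation
$$a=\beta(q)-\beta(y_j)+\chi(c(y_j,a))\,e$$
is a contraction in $a$. Its solution is tame in $(q,e)$, and vanishes if $e=0$ or $\chi(q)=0$. Define $G_j(q,e)=c(y_j,a)$. Then
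$$\beta(G_j(q,e))=\beta(q)+\chi(G_j(q,e))\,e\qquad\text{for all }q. \tag{7}$$
Since $G_j(q,0)=q$, we can decrease $\varepsilon$ so that $\|\partial_qG_j-I\|\le1/2$. No choice so far involves $\phi$.

*Step 3: inserting the squeeze.* Put $e(b)=\phi^{-1}(b)-b$ and
$$F_j(q)=G_j\big(q,\ e(\beta(q))\big).$$
This map is tame and equals the identity outside $Y^{3\delta}$. If $p=F_j(q)$ and $b=\beta(q)$, then (7) reads
$$\beta(p)=(1-\chi(p))\,b+\chi(p)\,\phi^{-1}(b).$$
Hence $b=\phi_{\chi(p)}(\beta(p))$ and $q=G_j(\cdot,e(b))^{-1}(p)$. These formulas give a tame left inverse of $F_j$ on all of $\mathbb R^n$. So $F_j$ is an injective proper local diffeomorphism, and $F_j\in\mathcal D$.

*Step 4: conclusion.* The map $F_0$ moves points along $V$. The map $F_jF_{j-1}^{-1}$ moves them along $V+\operatorname{range}(\Pi_j-\Pi_{j-1})$, which has dimension at most $n/50$. By Lemma C.4 all these maps are short. Hence so is $F_{200}$.

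For $q\in Y^\delta$ we have $y_{200}=\Theta(q,e)$, and the solution is $a=0$. Thus $F_{200}=h\phi^{-1}h^{-1}$ on $Y^\delta$. This set contains $h\phi h^{-1}(Y)$ when $\varepsilon$ is small, so inversion proves the lemma. ∎

**Proposition C.6.** *For $n\ge10^5$, every $h\in\mathcal D$ is short.*

*Proof.* Divide the coordinates of $x$ into 400 blocks of sizes $m_i$, with $200\le m_i\le n/300$. Let $\beta_i$ be the corresponding components of $h^{-1}$.

Let $G$ be an $n\times\lfloor n/100\rfloor$ Gaussian matrix. Say that $G$ *fails at* $x\in Q$ if $\|G\|\le P^{C_0}$ and
$$s_{m_i}\big(D\beta_i(h(x,z))\,G\big)<t\quad\text{for some }i\text{ and some }z\in J.$$
Apply (3) with $k=1$ and $d\ge n/150$. For small $t$, failure at $x$ has probability at most $(P^Ct)^{n/200}$. So 400 independent copies all fail at $x$ with probability at most $(P^Ct)^{2n}$.

A $P^{-C}t$-net of $Q$ has at most $(P^C/t)^n$ points. For small moderate $t$, there are therefore 400 matrices of norm at most $P^{C_0}$ that do not all fail at any net point. It follows that $Q$ is covered by 400 sets $W$ with the following property. For one subspace $V$, the range of one of these matrices, all the $\beta_i$ satisfy the hypothesis of Lemma C.5 on a moderate neighbourhood $Y$ of $h(W'\times J)$. Here $W'$ is a moderate neighbourhood of $W$.

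Choose a small moderate $\varepsilon$ and apply Lemma C.3(b) in every block. The sets $W\cap(E_1\times\cdots\times E_{400})$ form a cover of $Q$ of size $O(1)$. Fix one of them, and put
$$A=\big(W'\cap(E_1'\times\cdots\times E_{400}')\big)\times J.$$
The product of the 400 graphs with the $z$-axis is a graph of dimension at most $n/50+1\le n/25$. By Lemma C.1, we can choose the 800 squeezes so that their composition $\phi$ maps $A$ into a set on which $h$ is short.

The conjugate of each squeeze by $h$ moves points by at most $P^C\varepsilon$. So all successive images of $h(A)$ remain in $Y$, and Lemma C.5 shows that $h\phi h^{-1}$ is short on $h(A)$. By (6), $h$ is short on $A$. Now apply Lemma C.2. ∎

### C.4 Bounded dimension

**Proposition C.7.** *For $4\le n<10^5$, every $h\in\mathcal D$ is short.*

*Proof.* Since $n$ is bounded, constants may now depend on it.

*Step 1: local charts.* Let $Y$ be a moderate ball and let $r$ be a small moderate number. Cover $Y$ by balls $B(y_\alpha,r/2)$ centred on a lattice of spacing $r/\sqrt n$. Colour them with $O(1)$ colours so that the balls $B(y_\alpha,3r)$ of one colour are disjoint. We claim that for each colour there are a short $\Phi\in\mathcal D$ and a moderate $\eta$ with
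$$\Phi(y)=y_\alpha+\eta\,\big(h^{-1}(y)-h^{-1}(y_\alpha)\big)\quad\text{on each }B(y_\alpha,2r)\text{ of that colour}. \tag{8}$$

Put $A_\alpha=Dh^{-1}(y_\alpha)$. Perform three operations in all the balls $B(y_\alpha,3r)$ of the colour at once.

1. Apply $y\mapsto y_\alpha+A_\alpha^{-1}(h^{-1}(y)-h^{-1}(y_\alpha))$, cut off to the identity between radii $2r$ and $3r$. Its Jacobian is within $P^Cr$ of $I$.
2. Apply a radial contraction with ratio $\eta$ on $B(y_\alpha,5r/2)$.
3. Apply a short map that equals $y\mapsto y_\alpha+A_\alpha(y-y_\alpha)$ on a moderate neighbourhood of $y_\alpha$.

For the third operation, use the singular value decomposition to write $A_\alpha$ as two rotations and $n$ positive scalings of single coordinates. Centre the coordinates at $y_\alpha$, and let $\chi$ denote a fixed cutoff near $0$ with sufficiently small support.

A rotation $e^\xi$ with $\|\xi\|\le\pi$ is realized by the $j$-th power of $y\mapsto\exp(\chi(\|y\|/r)\xi/j)\,y$. For some $j=O(1)$, the Jacobian of this map is within $1/2$ of $I$. A scaling of $y_i$ is realized by
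$$y_i\mapsto y_i+\chi(\|y'\|/r)\,(\zeta(y_i)-y_i).$$
Here $y'$ lists the other coordinates, and $\zeta$ is an increasing tame diffeomorphism supported in $[-r,r]$ that equals the scaling on a moderate interval. Lemma A.2 applies in both cases. Choosing $\eta$ after the third operation gives (8).

*Step 2: conjugates of squeezes.* We show that, for small moderate $\varepsilon$, the map $h\phi h^{-1}$ is short on $Y$ whenever $\phi$ is an $\varepsilon$-squeeze of one coordinate, say $p_1$.

For tame $\lambda:\mathbb R^n\to[0,1]$, let $\phi^\lambda$ replace $p_1$ by $b=\phi_{\lambda(p)}(p_1)$. With $e=\phi^{-1}-\mathrm{id}$, we have $p_1=b+\lambda(p)e(b)$. Hence
$$\frac{\partial b}{\partial p_1}=\frac{1-e(b)\,\partial_1\lambda}{1+\lambda\,e'(b)} .$$
So $\phi^\lambda$ is a tame diffeomorphism if $\varepsilon\|\nabla\lambda\|\le1/2$. It moves points by at most $\varepsilon$.

Let $\chi_a$ be a cutoff equal to $1$ on the balls of radius $r/2$ of colour $a$, and supported in those of radius $r$. Put
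$$\lambda_a=1-\prod_{i\le a}(1-\chi_i\circ h),\qquad g_a=\phi^{\lambda_a}(\phi^{\lambda_{a-1}})^{-1}.$$
The product of the $g_a$ equals $\phi$ on $h^{-1}(Y)$. For small moderate $\varepsilon$, the map $g_a$ is supported in the sets $h^{-1}(B(y_\alpha,2r))$ of its colour, and preserves each of them.

By (8), $\Phi h$ is a homothety on each of these sets. So $(\Phi h)g_a(\Phi h)^{-1}$ is an element of $\mathcal D$ that changes only the first coordinate. It is short by Lemma A.2. Hence $hg_ah^{-1}$ is short, and $h\phi h^{-1}$ is short on $Y$.

*Step 3: reduction to a line.* Apply Lemma C.3(a), with $m=1$ and $p=2$, to each coordinate of $x$. This covers $Q$ by $2^{n-1}$ sets. Each has a moderate neighbourhood that $n-1$ squeezes move within any prescribed moderate distance of a set $X\subset\varepsilon\mathbb Z^{n-1}$, contained in a moderate ball.

For a large moderate integer $T$, the shear $z\mapsto z+\sum_iT^ix_i$ gives the segments of $X\times J$ ranges of $z$ that are at least $1$ apart. A second tame shear $x\mapsto x-\pi(z)$ moves all of them onto the $z$-axis. By Lemma C.1 with $k=1$, $h$ is short on a moderate neighbourhood of $X\times J$.

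Take $Y$ in Step 2 to contain the image under $h$ of the $2$-neighbourhood of $Q\times J$. Then (6) and Lemma C.2 complete the proof. ∎

## D. Proofs

### D.1 Proof of Theorem 3.1

After a similarity, assume $f(0)=0$, $\mu=1$ and $\det Df>0$. Mollify at a small moderate scale to obtain a tame $f_1$ on $\mathbb B_{7/4}$ with $\|Df_1-Df\|\le1/4$. Then $f_1$ has lower Lipschitz bound $3/4$, and $(f-f_1)\circ f_1^{-1}$ is $1/3$-Lipschitz. Extend the latter to $\mathbb R^n$ by Kirszbraun's theorem and add the identity. This gives a $2/3$-strongly monotone, $4/3$-Lipschitz map $\mathcal F$ with $f=\mathcal F\circ f_1$ on $\mathbb B_1$.

It remains to show that $f_1$ is short on $\mathbb B_1$. Let $\rho$ be a radial contraction, supported in $\mathbb B_{3/2}$, with ratio $\eta$ on $\mathbb B_1$. Extend $h=f_1\rho^{-1}f_1^{-1}$ by the identity. Then $h\in\mathcal D$ and
$$f_1(x)=h\big(f_1(\eta x)\big)\qquad(x\in\mathbb B_1).$$
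The map $h$ is short by Propositions C.6 and C.7.

For small moderate $\eta$, the Jacobian of $x\mapsto(\eta Df_1(0))^{-1}f_1(\eta x)$ is within $1/2$ of $I$ on $\mathbb B_3$. By Lemma A.2, $x\mapsto f_1(\eta x)$ is short on $\mathbb B_1$. Adding identity factors if necessary gives (2). ∎

### D.2 Proof of Proposition 3.3

We use Theorem 1 of Goujon (2026). It states that a map between Euclidean spaces that is $1$-Lipschitz on a compact set is a uniform limit there of networks $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$. Here each $A_j$ is affine, and its linear part $M_j$ has $\|M_j\|\le1$.

The map $\mathcal F_0=\mathcal F-\frac\mu2\mathrm{id}$ is $\frac\mu2$-strongly monotone and $\nu$-Lipschitz. Put $\lambda=2\mu\tau^2$ and $\theta=1-1/(8\tau^2)$. The squared Lipschitz constant of $\mathcal F_0-\lambda\,\mathrm{id}$ is at most
$$\nu^2-\lambda\mu+\lambda^2=\lambda^2-\nu^2\le\theta^2\lambda^2 .$$
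So it suffices to realize $\frac\mu2x+\lambda(x+\theta\mathcal N(x))$ on a compact set, where $\mathcal N$ is one of Goujon's networks.

Use hidden layers $p_1,(p_2,r_2),\dots,(p_L,r_L),q$, with the convention $r_1=p_1$. Omitting biases, set
$$p_1=\sigma(x),\quad p_j=\sigma(p_{j-1}),\quad r_j=\sigma(M_{j-1}r_{j-1}),\quad q=\sigma(x-p_L+\theta M_Lr_L).$$
Choose the biases so that the units $p_j$ and $q$ stay active on the compact set, and the units $r_j$ reproduce the hidden layers of $\mathcal N$. Then $Yz:=\lambda(p_1+q)$ equals $\lambda(x+\theta\mathcal N(x))$ up to a constant.

Give the units $p_j$ and $q$ the multiplier $\lambda$, and give the units $r_j$ with $j\ge2$ the multiplier $\theta\lambda$. Then $Y=U^\top\Lambda$. For an arbitrary vector $z$,
$$\frac{z^\top\Lambda(I-W)z}{\lambda}=\|p_1\|^2+\sum_{j\ge2}\langle p_j,p_j-p_{j-1}\rangle+\theta\sum_{j\ge2}\langle r_j,r_j-M_{j-1}r_{j-1}\rangle+\langle q,\,q+p_L-\theta M_Lr_L\rangle .$$
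Apply $|\langle a,b\rangle|\le\frac12(\|a\|^2+\|b\|^2)$ to every cross term. The sums telescope, and the right side is at least
$$\tfrac{1-\theta}2\big(\|p_1\|^2+\|q\|^2\big)\ge\tfrac{1-\theta}4\|p_1+q\|^2 .$$
This is (1) with $\gamma=4\lambda/(1-\theta)=64\mu\tau^4$. ∎

### D.3 Proofs of Theorem 3.4 and Corollary 5.1

Absorb the scalar $\mu$ in (2) into the last factor. By Proposition 3.3, approximate each factor on a compact neighbourhood of the image of $\mathbb B_1$ under the preceding factors. The factors are Lipschitz, so the compositions converge uniformly on $\mathbb B_1$. The certified bounds do not depend on the accuracy. Since $K$ is absolute, their products lie in $[P^{-C}\mu,P^C\mu]$. This proves Theorem 3.4.

The corresponding PLNets converge uniformly and have the stated PL constant. If $f(x^\star)=0$, then
$$\|\mathcal G^{-1}(0)-x^\star\|\le P^C\mu^{-1}\|\mathcal G(x^\star)\|\to0 .$$
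This proves Corollary 5.1. ∎

### D.4 Proof of Corollary 3.5

Let $\mathcal F$ be one factor in (2), and put $\mathcal F^t=(1-t)\,\mathrm{id}+t\mathcal F$. Let $a$ be an input increment and $b$ the corresponding increment of $\mathcal F$. Since $\langle a,b\rangle\ge0$,
$$\sqrt2\,\|(1-t)a+tb\|\ge(1-t)\|a\|+t\|b\|\ge\omega(t)\max(\|a\|,\|b\|),$$
where $\omega(t)=\max\{\min(t,1-t),P^{-C}\}$. Hence $\mathcal F^{t'}(\mathcal F^t)^{-1}-\mathrm{id}$ has Lipschitz constant at most $3|t'-t|/\omega(t)$. Steps of length $\eta\,\omega(t)/3$ cross $[0,1]$ in $O(\eta^{-1}\log P)$ steps. Apply this to each of the $K$ factors. ∎

### D.5 Proof of Theorem 4.1

Conjugating the monotone factors by isometries, write $\mathcal G=\mathcal O\circ\mathcal F_K\circ\cdots\circ\mathcal F_1$ with the same bounds. Put $\tau_k=\nu_k/\mu_k$ and $T=\prod_k\tau_k$.

For real $t\in[1/2,1]$, the difference $\mathcal G(t)-\mathcal G(0)$ is within $1/4$ of $f_N(t)$, and $|f_N(t)|\ge1/2$. So its argument changes by at least $2\pi N-\pi/3$ along this interval.

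Let $a_k$, $a_k+w_k'$ and $a_k+w_k$ be the images of $0$, $1/2$ and $1$ under $\mathcal F_{k-1}\circ\cdots\circ\mathcal F_1$. By monotonicity,
$$\alpha_k(w)=\arg\frac{\mathcal F_k(a_k+w)-\mathcal F_k(a_k)}{w}\in\Big(-\frac\pi2,\frac\pi2\Big)$$
is continuous on $\mathbb C\setminus\{0\}$. Adding the changes of argument over the layers gives
$$2\pi N-\pi/3\le\sum_k|\alpha_k(w_k)-\alpha_k(w_k')| . \tag{9}$$
Each term is less than $\pi$, so $K\ge2N$.

We next show that
$$|\alpha_k(w)-\alpha_k(w')|\le C\log\tau_k\,\big(1+\big|\log|w/w'|\big|\big). \tag{10}$$
This is immediate unless $\tau_k$ is below an absolute threshold close to $1$. In that case, let $\zeta$ satisfy $1/2\le|\zeta|\le2$ and $\pi/4\le\arg\zeta\le3\pi/4$.

The map $\mathcal F_k$ changes the side ratios of any triangle $(a,a+w,a+\zeta w)$ by a factor at most $\tau_k$. By the cosine law, the image triangle is nondegenerate and its angles change by $O(\log\tau_k)$. By continuity, its orientation does not depend on $a$ or $w$. The orientation is preserved for small triangles at a point of differentiability, since a strongly monotone map has positive Jacobian determinant. Hence
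$$|\alpha_k(\zeta w)-\alpha_k(w)|\le C\log\tau_k .$$
The ratio $w/w'$ is a product of $O(1+|\log|w/w'||)$ such numbers $\zeta$, which proves (10).

Finally, $2/T\le|w_k/w_k'|\le2T$. Combining (9) and (10) gives $N\le C\log T\,(1+\log T)$. Therefore $\log T\ge c\sqrt N$. ∎
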